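# The exact cost of small memory in minimax problems solved by random probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex minimax problems in $E^m$ whose scenarios are accessible only through independent random probes. Each scenario has probability at least $1/N$ and belongs to a known catalogue of at most $N^2$ elements. For fixed $m$, $N\to\infty$ and $\lambda N$ probes, we find the best worst-case probability of coming within $N^{-3}/4$ of a solution. If all scenarios can be stored, it tends to the distribution function, at $\lambda$, of the *maximum* of $m+1$ independent standard exponential variables. If only $S$ bits are kept between probes, where $\log^3N\ll S\ll N$, it tends to that of their *sum*. For affine scenarios the second law is proved for $\log^3N\ll S\ll N^{1/m}$. Lower bounds with fewer summands are obtained at fixed accuracy. Computation between probes is unrestricted.

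**Mathematics subject classification:** 90C15, 90C25, 90C47, 68Q17, 68W27.

**Keywords and phrases:** Minimax problems, random probes, bounded memory, lower bound, Helly's theorem, pointer chasing, Erlang distribution.

Our subject is the problem

$$
F(x)=\max_{y\in Y_f}f(x,y)\to\min,\qquad \Phi(x)=\max_{y\in Y_\varphi}\varphi(x,y)\le0,\qquad x\in X. \tag{1}
$$

Here $X\subset E^m$ is convex and compact, $f$ and $\varphi$ are convex in $x$ on a neighbourhood of $X$, and the solution set $X^*$ is nonempty. Its open $\varepsilon$-neighbourhood is denoted by $V(X^*,\varepsilon)$.

The functions $f(\cdot,y)$ and $\varphi(\cdot,y)$ are known for every $y$ in a finite *catalogue* $\mathcal Y$. The sets $Y_f,Y_\varphi\subset\mathcal Y$ of actual scenarios are unknown. They carry unknown probability laws such that

$$
P_f(\{y\})\ge 1/N\quad(y\in Y_f),\qquad P_\varphi(\{y\})\ge 1/N\quad(y\in Y_\varphi). \tag{2}
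$$

This is condition (4) of Godonoaga and Balan [1], with $\gamma=1/N$ for every radius. A *probe* is a pair $\theta=(\xi,\psi)$ with law $P=P_f\times P_\varphi$. Different probes are independent.

The method of [1], which builds on [2], approaches $X^*$ almost surely while carrying only one point and two scenarios from each iteration to the next. We ask how soon any method with so little memory can reach $V(X^*,\varepsilon)$.

**Definition 1.** An *$S$-bit method* reads $k$ probes, one at a time, and has a state in $\{0,1\}^S$. The initial state is fixed. Each new state is an arbitrary function of the previous state, the current probe, the time and an independent random seed. The output $\hat x$ is a function of the last state and the seed. These functions may depend on all the known data.

Write $[n]=\{1,\dots,n\}$ and

$$
\beta(k,D)=\sum_{i=D}^{k}\binom ki N^{-i}(1-1/N)^{k-i}. \tag{3}
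$$

This is the probability that $D$ consecutive waits, each for an event of probability $1/N$, end within $k$ trials.

A solution of (1) is determined by at most $m+1$ scenarios. A method that stores everything waits for them simultaneously. Theorem 2 shows that a method with small memory can be forced to wait for them one after another. Theorem 1 shows that asymptotically nothing more is lost. Theorem 3 combines the two.

## 1 Method description

Put $d=m+1$. Order the points $w=(z,x)\in E^d$ lexicographically, with $z$ first, and denote the strict order by $\prec$. Every set $\{u:u\prec w\}$ is convex. With a probe $\theta=(\xi,\psi)$ associate the convex set

$$
C(\theta)=\{(z,x):\ x\in X,\ f(x,\xi)\le z,\ \varphi(x,\psi)\le0\}.
$$

For a nonempty list $G$ of probes, let $w(G)$ be the least point of $\bigcap_{\theta\in G}C(\theta)$. It exists because $X$ is compact and (1) is feasible. The list of all possible probes gives a point $w^*=(F(x^*),x^*)$ with $x^*\in X^*$. If $G\subset G'$, then $w(G)\preceq w(G')\preceq w^*$.

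Given $k\ge2$ and $\eta\in(0,1)$, set

$$
J=\Big\lceil\frac{4d}{\eta}\Big\rceil,\quad T=\lfloor2(d+1)\log_2k\rfloor+1,\quad b=\Big\lfloor\frac{\eta k}{4JT}\Big\rfloor,\quad L=\Big\lfloor\frac{(1-\eta/2)k}{J}\Big\rfloor,
$$

$$
\kappa=\frac1{2(d+1)},\qquad M=10^3d^4\eta^{-3}\log_2^2k. \tag{4}
$$

The method maintains a list $G$ of stored probes with their arrival times. If $b=0$, it stores every probe and returns the $x$-part of $w(G)$. Otherwise it proceeds as follows.

**(B1)** The first probe is stored. Then $J$ phases are performed, each consisting of (B2)–(B4).

**(B2)** Put $p_0\equiv1/b$. In round $t=1,\dots,T$, read $b$ probes, storing each probe $\theta$ independently with probability $p_{t-1}(\theta)$. At the end of the round put $w^t=w(G)$. Let $\chi_t(\theta)$ be the indicator of $w^t\notin C(\theta)$, and define

$$
p_t(\theta)=\begin{cases}1,&p_{t-1}(\theta)=1,\\ \min\{1,\ 2^{\chi_t(\theta)-\kappa}p_{t-1}(\theta)\},&p_{t-1}(\theta)<1.\end{cases} \tag{5}
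$$

**(B3)** Consider all sets $I\subset[T]$ that omit fewer than $T/(d+1)$ indices. Any $d+1$ of them share an index, so by Helly's theorem the polytopes $\operatorname{conv}\{w^t:t\in I\}$ intersect. Let $\bar w$ be their least common point.

**(B4)** Read $L$ more probes and store those for which $\bar w\notin C(\theta)$.

**(B5)** After the last phase, return the $x$-part of $w(G)$. If the length of $G$ is ever about to exceed $M$, stop at once and return the same expression.

When $b\ge1$, the number of probes read is $1+J(Tb+L)\le1+(1-\eta/4)k\le k$. The points $w^t,\bar w$ and the values $p_t(\theta)$ can be recomputed from $G$. Thus $G$ is the whole state.

**Lemma 1.** *Let $K,C_1,\dots,C_s\subset E^d$ be convex, and let $w$ be the least point of their intersection. There is $I\subset[s]$, $|I|\le d$, such that every $u\in K$ with $u\prec w$ lies outside some $C_i$, $i\in I$.*

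*Proof.* The convex sets $K'=\{u\in K:u\prec w\}$, $C_1,\dots,C_s$ have no common point. By Helly's theorem, some at most $d+1$ of them have none. This subfamily includes $K'$, since all the $C_i$ contain $w$. □

**Lemma 2.** *Let $b\ge1$, and ignore the length limit in (B5). The expected number of probes stored during one phase is at most $(T+L/b)(1+dT)$.*

*Proof.* Condition on the history before round $t$, and let $K$ be the intersection of the sets stored so far. For the $i$-th probe of the round put $C_i=C(\theta_i)$ if it is stored, and $C_i=E^d$ otherwise. Add an independent copy $C_{b+1}$.

Let $u^i$ be the least point of $K\cap\bigcap_{j\ne i}C_j$. Apply Lemma 1 to $K,C_1,\dots,C_{b+1}$. If $u^i\notin C_i$, then $i\in I$, so this happens for at most $d$ indices. Since $u^{b+1}=w^t$, symmetry gives

$$
\mathbf E\int p_{t-1}\chi_t\,dP=\Pr\{u^{b+1}\notin C_{b+1}\}\le\frac d{b+1}.
$$

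By (5), $p_t\le p_{t-1}+p_{t-1}\chi_t$. Therefore

$$
\mathbf E\int p_t\,dP\le\frac{1+dT}{b},\qquad 0\le t\le T. \tag{6}
$$

Each round thus stores at most $1+dT$ probes on average.

If $p_T(\theta)<1$, the value $1$ was never reached in (5). Hence

$$
\sum_{t=1}^T\chi_t(\theta)<\kappa T+\log_2b<\frac T{d+1}.
$$

By (B3) and convexity, $\bar w\in C(\theta)$. So (B4) stores only probes with $p_T(\theta)=1$. By (6), their expected number is at most $L(1+dT)/b$. □

Both the storing of violated constraints and the doubling of their weights come from Clarkson [3]. Lemma 1 and the symmetry argument are standard; see [4, 5]. Reweighting a stream by rejection is Freund's boosting by filtering [6], and a Helly-type substitute for a majority vote is used in [7]. Here these devices are arranged so that almost all probes are spent waiting for a missing decisive scenario. The binomial tail (3) also appears in the theorem of Campi and Garatti [8], where it concerns the violation probability of a solution computed from the entire sample.

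**Theorem 1.** *For every problem (1) satisfying (2), the method stores at most $M$ probes, and*

$$
\Pr\{\hat x\in X^*\}\ge\beta\big(\lceil(1-\eta)k\rceil,\ m+1\big)-\eta. \tag{7}
$$

*Proof.* Apply Lemma 1 to $K=E^1\times X$ and the individual constraints $f(x,y)\le z$, $y\in Y_f$, and $\varphi(x,y)\le0$, $y\in Y_\varphi$. We obtain a set $B$ of at most $d$ constraints such that every point of $K$ preceding $w^*$ violates one of them. In particular, $w(G)=w^*$ once all members of $B$ occur in $G$.

Note that $J\le5d/\eta$ and $T\le4d\log_2k$. If $b=0$, then $k<4JT/\eta\le M$. Waiting for the members of $B$ in succession shows that the success probability is at least $\beta(k,d)$. Assume now that $b\ge1$.

**Stage 1.** Ignore the length limit. Call a phase *good* if $w(G)=w^*$ after its step (B2), or if it stores a member of $B$ that was absent at its start. After $d$ good phases, $w(G)=w^*$.

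Suppose that $w(G)\ne w^*$ after (B2). Then all $w^t\prec w^*$, and so $\bar w\prec w^*$. Hence $\bar w$ violates a member of $B$. This member was absent at the start of the phase, because $\bar w$ satisfies every constraint stored by then. Each probe in (B4) contains it with probability at least $1/N$, and any such probe is stored.

Consequently, given the past, each phase is good with probability at least $1-(1-1/N)^L$. Let $\Gamma_1,\dots,\Gamma_d$ be independent geometric variables on $\{1,2,\dots\}$ with parameter $1/N$. The probability of at least $d$ good phases is at least

$$
\Pr\Big\{\sum_{i=1}^d\lceil\Gamma_i/L\rceil\le J\Big\}\ge\Pr\Big\{\sum_{i=1}^d\Gamma_i\le(J-d)L\Big\}=\beta\big((J-d)L,d\big).
$$

Since $d\le\eta J/4$ and $J\le\eta k/4$, we have $(J-d)L\ge(1-\eta/4)(1-3\eta/4)k\ge(1-\eta)k$.

**Stage 2.** From $b\ge\eta k/(8JT)$ we get $L/b\le8T/\eta$. By Lemma 2, the expected final length of $G$ is at most

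$$
1+9JT(1+dT)/\eta\le1+900\,d^4\eta^{-2}\log_2^2k\le\eta M.
$$

By Markov's inequality, the length limit changes the run with probability at most $\eta$. □

## 2 Example description

The examples hide a path among $N$ labels. Let $V_0=\{v_0\},V_1,\dots,V_l$ be disjoint subsets of $[N]$, with $l\ge1$. Suppose that each $v\in V_j$, $j<l$, has $n\ge2$ distinct *successors* $v[1],\dots,v[n]\in V_{j+1}$. A table $\pi:[N]\to[n]$ determines a path by

$$
a_j=\pi(v_j)\quad(0\le j\le l),\qquad v_{j+1}=v_j[a_j]\quad(0\le j<l). \tag{8}
$$

Put $Y_\pi=\{(v,\pi(v)):v\in[N]\}$ and $q=(1-1/N)^k$.

**Lemma 3.** *Let $\pi$ be uniformly random, and let an $S$-bit method read $k$ independent uniform elements of $Y_\pi$. Let $A\subset[n]$, $|A|\le r$, be determined by the last state, the seed and $a_0,\dots,a_{l-1}$. Then*

$$
\Pr\{a_l\in A\}\le\beta(k,l+1)+\frac rn+l\sqrt{\frac S{nq}}. \tag{9}
$$

*Proof.* Fix the seed. The labels $\sigma_1,\dots,\sigma_k$ of the probes are independent, uniform on $[N]$, and independent of $\pi$. Put $\tau_{-1}=0$. Let $\tau_j$ be the first $t\in(\tau_{j-1},k]$ with $\sigma_t=v_j$, or $\infty$ if there is none. Then $\Pr\{\tau_l<\infty\}=\beta(k,l+1)$.

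Take further independent uniform values $a'_1,\dots,a'_l\in[n]$. In *experiment $j$*, for every $1\le i\le j$, all occurrences of the label $v_i$ before time $\tau_{i-1}$ are shown to the method with $a'_i$ in place of $a_i$. The path (8) is unchanged. Experiment $0$ is the real one.

In experiment $l$, the value $a_l$ is never shown on the event $\{\tau_l=\infty\}$. This event does not depend on $a_l$. Hence in that experiment

$$
\Pr\{a_l\in A\}\le\beta(k,l+1)+r/n.
$$

It remains to show that the probabilities in experiments $j-1$ and $j$ differ by at most $\sqrt{S/(nq)}$.

Condition on $a_0,\dots,a_{j-2}$. This fixes $v_{j-1}$ and its set $U$ of successors. Condition further on:

- the values of $\pi$ outside $U\cup\{v_{j-1}\}$;
- the values $a'_1,\dots,a'_{j-1}$;
- the time $\tau=\tau_{j-1}$ and the labels up to time $\min(\tau,k)$.

The element $v_j\in U$, the table $\pi|_U$, the value $a'_j$ and the labels after $\tau$ remain independent and uniform. All probabilities below are conditional.

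In experiment $j-1$, let $Z$ be the state just before time $\tau$, or the last state if $\tau=\infty$. Before $\tau$, the label $v_{j-1}$ can occur only before $\tau_{j-2}$, where it is shown with its false value. For $j=1$ it does not occur at all. Thus $Z$ is a fixed function of $\pi|_U$, and this function does not involve $v_j$. The corresponding state $Z'$ in experiment $j$ is the same function of the table in which the entry at $v_j$ is replaced by $a'_j$.

Let $W$ consist of $v_j$ and all elements of $U$ that do not occur after $\tau$. Put

$$
R=\big(v_j,\ \text{the labels after }\tau,\ \pi|_{U\setminus W}\big).
$$

The pair $(R,a_j)$ determines the whole path and all probes from time $\tau$ on. These probes are the same in both experiments. So the indicator of $a_l\in A$ is one function, applied to $(R,Z,a_j)$ in the first experiment and to $(R,Z',a_j)$ in the second.

The pairs $(R,Z)$ and $(R,Z')$ have the same law, and $a_j$ is uniform and independent of $(R,Z')$. The relative entropy of the first triple with respect to the second is therefore the mutual information $I(a_j;Z\mid R)$.

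For each fixed set $W$, independence of the entries of $\pi$ gives

$$
\sum_{v\in W}I\big(\pi(v);Z\mid\pi|_{U\setminus W}\big)\le I\big(\pi|_W;Z\mid\pi|_{U\setminus W}\big)\le S\ln2.
$$

The law of $(v_j,W)$ is invariant under permutations of $U$. Given $W$, the element $v_j$ is thus uniform on $W$. Moreover, $v_j$ and the later labels are independent of $(\pi|_U,Z)$. It follows that

$$
I(a_j;Z\mid R)\le S\ln2\cdot\mathbf E\,|W|^{-1}. \tag{10}
$$

Given $v_j$, the number $|W|-1$ is a sum of $n-1$ indicators, each with mean at least $q$. Their covariances are nonpositive, because $1-2/N\le(1-1/N)^2$. Hence $\mu=\mathbf E|W|\ge nq$ and $\operatorname{Var}|W|\le\mu$. Since $|W|\ge1$, the identity

$$
\frac1s=\frac1\mu-\frac{s-\mu}{\mu^2}+\frac{(s-\mu)^2}{\mu^2s}
$$

yields $\mathbf E|W|^{-1}\le2/\mu\le2/(nq)$.

By Pinsker's inequality, total variation distance is at most the square root of half the relative entropy. Together with (10), this gives the required bound. □

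The next lemma converts a successive computation of $m+1$ numbers into a minimax problem with $m$ variables.

**Lemma 4.** *Let each $y$ in a finite catalogue have an index $j(y)\in\{0,\dots,m\}$ and a function $g_y$ of $w_0,\dots,w_{j(y)-1}$, constant if $j(y)=0$. Suppose that $g_y$ is convex, Lipschitz and nonincreasing in each variable. Then there are convex functions $f(\cdot,y)$ on $E^m$, affine whenever $g_y$ is, with the following property.*

*For any subset $Y$ of the catalogue in which every index occurs, define successively*

$$
w_j^*=\max\{g_y(w_0^*,\dots,w_{j-1}^*):\ y\in Y,\ j(y)=j\}. \tag{11}
$$

*The unique minimizer of $\max_{y\in Y}f(\cdot,y)$ has coordinates $x_j^*=w_j^*-w_0^*$, $1\le j\le m$.*

*Proof.* Let $\Lambda\ge1$ be a common Lipschitz constant for the $\ell_1$ norm, and put $c_j=(5\Lambda)^{-j}$. The point $w^*$ belongs to

$$
Q=\{w\in E^{m+1}:\ w_{j(y)}\ge g_y(w)\ \text{for all }y\in Y\}.
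$$

For $w\in Q$ put $\Delta=w-w^*$. A scenario attaining the maximum in (11) gives $\Delta_j\ge-\Lambda\sum_{i<j}|\Delta_i|$. Hence $\Delta_j\ge|\Delta_j|-2\Lambda\sum_{i<j}|\Delta_i|$, and

$$
(c,\Delta)\ge\Big(1-\frac{2\Lambda}{5\Lambda-1}\Big)\sum_jc_j|\Delta_j|\ge\frac12\sum_jc_j|\Delta_j|.
$$

So $w^*$ is the unique minimizer of $(c,w)$ on $Q$.

Use the coordinates $w(t,x)=(t,x_1+t,\dots,x_m+t)$. The difference $w_{j(y)}-g_y(w)$ is concave in $(t,x)$ and grows in $t$ at rate at least $1$. It is therefore nonnegative exactly when $t\ge t_y(x)$, for a finite convex function $t_y$. This function is affine if $g_y$ is.

Put $f(x,y)=(c,w(t_y(x),x))$. The coefficient of $t_y(x)$ is positive, so $f(\cdot,y)$ is convex, and

$$
\max_{y\in Y}f(x,y)=\min\{(c,w(t,x)):\ t\in E^1,\ w(t,x)\in Q\}.
$$

The assertion follows. □

The closest earlier results concern linear programming in several passes over a list of constraints. They are due to Chan and Chen [9], Guha and McGregor [10], and Assadi, Karpov and Zhang [11]. Their lower bounds use an adversarial order in a fixed low dimension and count whole passes.

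Hiding a path as in (8) is the classical device of pointer chasing [12]. Versions for randomly distributed or almost randomly ordered inputs appear in [13, 14]. Lemma 3 adapts the information argument of round elimination to sampling with replacement.

The memory bounds of Dagan, Kur and Shamir [15] concern a single pass and memory quadratic in the dimension. For maxima of $N$ convex functions, Carmon, Jambulapati, Jin and Sidford [16] force successive discoveries with a chain in high dimension, and Gladin, Popova and Babinskii [17] analyse a subgradient method based on sampled maxima. In those two works the functions are hidden behind a local oracle, whereas here a probe reveals its function completely. To our knowledge, the exact waiting law below has not been obtained before.

**Theorem 2.** *Choose a row of the table, and suppose that $n\ge2$.*

| Case | $f(\cdot,y)$ | Dimension | Accuracy | $n$ | $D$ | $\delta$ |
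|---|---|---|---|---|---|---|
| (a) | convex | $m\ge1$ | $0<\varepsilon\le N^{-3}/4$ | $\lfloor(N-1)/m\rfloor$ | $m+1$ | $0$ |
| (b) | affine | $m\ge1$ | $0<\varepsilon\le N^{-3}/4$ | $\lfloor N^{1/m}\rfloor-1$ | $m+1$ | $0$ |
| (c) | convex | $m\ge2$ | any $\varepsilon>0$ | $\lfloor(N-1)/m\rfloor$ | $m$ | $4\varepsilon$ |
| (d) | affine | $m\ge2$ | any $\varepsilon>0$ | $\lfloor(N-1)/m\rfloor$ | $\lfloor m/2\rfloor+1$ | $4\varepsilon$ |

*Let $X=[0,1]^m$, $\mathcal Y=[N]\times[n]$ and $\varphi\equiv-1$. There is a function $f$ of the indicated type with the following property. For every $S$-bit method reading $k$ probes, some $N$-element set $Y_f\subset\mathcal Y$ with the uniform law satisfies*

$$
\Pr\{\hat x\in V(X^*,\varepsilon)\}\le\beta(k,D)+\delta+\frac1n+m\sqrt{\frac S{n(1-1/N)^k}}. \tag{12}
$$

*Proof.* Let $Y_\varphi$ be a fixed singleton, let $Y_f=Y_\pi$, and put $l=D-1$.

**Stage 1.** We choose the functions $g_y$, $y=(v,a)$, so that (11) follows the path (8). For $u\in[n]$ put

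$$
h_u(s)=n\big[(n+1-s)^2-(s-u)^2\big],\qquad h(s)=\max_{u\in[n]}h_u(s).
$$

Each $h_u$ is affine with slope at most $-2n$, so $h$ is convex and decreasing. For $s\in[n]$,

$$
h(s)=h_s(s)=n(n+1-s)^2,\qquad h_u(s)\le h(s)-n\quad(u\ne s). \tag{13}
$$

Consequently, for any $e_1,\dots,e_n\in[n]$,

$$
\max_u\{h_u(s)+e_u\}=h(s)+e_s,\qquad s\in[n]. \tag{14}
$$

In every case, labels not used below receive index $0$ and $g_y=0$.

*Case (a).* Let $V_j=\{(j,u):u\in[n]\}$ for $1\le j\le m$, and let $v[a]=(j,a)$ for $v\in V_{j-1}$. This uses $1+mn\le N$ labels. Define

$$
s_0(w)=w_0,\qquad s_j(w)=w_j-h(s_{j-1}(w)).
$$

Because $h$ is convex and decreasing, induction shows that each $s_j$ is concave, Lipschitz and nondecreasing in each variable.

Give $y=(v_0,a)$ index $0$ and $g_y=a$. Give $y=((j,u),a)$ index $j$ and

$$
g_y(w)=h_u(s_{j-1}(w))+a.
$$

These functions satisfy the hypotheses of Lemma 4. Induction with (14) gives

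$$
w_0^*=a_0,\qquad w_j^*=h(a_{j-1})+a_j,\qquad s_j(w^*)=a_j. \tag{15}
$$

In particular, $x_m^*=h(a_{m-1})+a_m-a_0$.

*Case (b).* Let $V_j$ consist of the words $v=(u_0,\dots,u_{j-1})\in[n]^j$. The successor $v[a]$ is obtained by appending $a$. This uses at most $(n+1)^m\le N$ labels. The root is treated as in (a).

For a word $v$ of length $j\ge1$ define the nondecreasing affine functions

$$
s_0^v=w_0,\qquad s_i^v=w_i-h_{u_{i-1}}(s_{i-1}^v)\quad(1\le i<j).
$$

Give $y=(v,a)$ index $j$ and $g_y=h_{u_{j-1}}(s_{j-1}^v)+a$.

We claim that $w^*$ is again given by (15). Assume this for the coordinates before $j$, and evaluate the functions there. If $v=v_j$, then $s_i^v=a_i$ for all $i<j$, so $g_{(v,\pi(v))}=h(a_{j-1})+a_j$.

Otherwise let $i$ be the first position with $u_i\ne a_i$. Then $s_i^v=a_i$, and (13) gives

$$
h_{u_i}(s_i^v)\le h(a_i)-n. \tag{16}
$$

If $i+1<j$, this implies $s_{i+1}^v\ge a_{i+1}+n$. The bound on the slopes then gives (16) with $i+1$ in place of $i$. Continuing to position $j-1$, we find $g_{(v,\pi(v))}\le h(a_{j-1})$. This proves the claim.

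*Case (c).* Use the construction of (a), but end the path at $V_{m-1}$. Every scenario with label $(m,u)$ now receives index $m$ and the convex nonincreasing function $g_y=n+1-s_{m-1}(w)$. Then

$$
x_m^*=n+1-a_{m-1}-a_0\in[-n,n].
$$

*Case (d).* Here $l=\lfloor m/2\rfloor$. Let $V_i=\{(i,u):u\in[n]\}$ for $1\le i\le l$, and let $v[a]=(i,n+1-a)$ for $v\in V_{i-1}$. Give $(v_0,a)$ index $0$ and $g_y=n+1-a$. Give $((i,u),a)$ index $2i-1$ and

$$
g_y=h_u(w_{2i-2})+a.
$$

For each pair $(i,u)$ use one additional label. Its scenarios have index $2i$ and, regardless of $a$,

$$
g_y=n+1+h_u(w_{2i-2})-w_{2i-1}.
$$

If $m$ is odd, one further label receives index $m$ and $g_y=0$. At most $1+mn$ labels are used, and all the functions are affine and nonincreasing. By (14),

$$
w_{2i-1}^*=h(w_{2i-2}^*)+a_i,\qquad w_{2i}^*=n+1-a_i.
$$

Thus $x_{2l}^*=a_0-a_l\in[-n,n]$.

**Stage 2.** Take $f$ from Lemma 4. In every case one *distinguished* coordinate of $x^*$ equals $\pm a_l$ plus a function of $a_0,\dots,a_{l-1}$. It is $x_m^*$ in (a)–(c) and $x_{2l}^*$ in (d).

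For every $\pi$, the point $x^*$ lies in the box $[-n,2n^3-n]^m$. In (c) and (d), shorten the side of the distinguished coordinate to $[-n,n]$. Map the box onto $[0,1]^m$ by a coordinatewise affine change of variables.

Suppose that $\hat x\in V(X^*,\varepsilon)$ in the new variables. In (a) and (b), every original coordinate then has error less than $2n^3\varepsilon\le1/2$. Given $\hat x$ and $a_0,\dots,a_{l-1}$, at most one value of $a_l$ is compatible with this.

In (c) and (d), the distinguished coordinate has error less than $2n\varepsilon$. At most $4n\varepsilon+1$ values of $a_l$ are compatible with this.

Lemma 3 now gives (12) on average over $\pi$, and hence for some $\pi$. □

**Definition 2.** Fix known data $(X,\mathcal Y,f,\varphi)$. The *guarantee* of a method is the infimum of $\Pr\{\hat x\in V(X^*,N^{-3}/4)\}$ over all scenario sets and laws that satisfy (2) and have $X^*\ne\emptyset$. Take the supremum of the guarantee over all $S$-bit methods with $k$ probes. Let $\Pi_m(N,S,k)$ be the infimum of this supremum over all known data in dimension $m$ with $|\mathcal Y|\le N^2$.

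**Theorem 3.** *Fix $m\ge1$ and $\lambda>0$. Let $N\to\infty$ and $k/N\to\lambda$.*

*1. If $S/\log^3N\to\infty$ and $S/N\to0$, then*

$$
\Pi_m(N,S,k)\to1-e^{-\lambda}\sum_{i=0}^m\frac{\lambda^i}{i!}. \tag{17}
$$

*If in addition $S/N^{1/m}\to0$, the same limit holds when $f$ and $\varphi$ are required to be affine in $x$.*

*2. If $S\ge5N\log_2N$, then*

$$
\Pi_m(N,S,k)\to(1-e^{-\lambda})^{m+1}. \tag{18}
$$

*Proof.* **Stage 1.** By the Poisson limit theorem, $\beta(k,m+1)$ tends to the right side of (17). Also $q\to e^{-\lambda}>0$. Cases (a) and (b) of Theorem 2 therefore give the required upper limits.

A stored probe and its arrival time occupy $O(\log N)$ bits. For fixed $\eta$, the method of Theorem 1 thus needs $O(\log^3N)$ bits. Passing to the limit in (7), and then letting $\eta\to0$, proves the first assertion.

**Stage 2.** For $s$ given scenarios, each of probability $1/N$ under one law, the probability that all occur in $k$ draws is

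$$
\sum_{i=0}^s(-1)^i\binom si(1-i/N)^k\to(1-e^{-\lambda})^s. \tag{19}
$$

Larger probabilities can only increase it, as is seen by randomly discarding occurrences.

By (2), each of $Y_f,Y_\varphi$ has at most $N$ elements. Storing all distinct scenarios therefore requires at most $(N^2+1)^{2N}\le2^S$ states. This method succeeds once it has seen the set $B$ from the proof of Theorem 1. Since $|B|\le m+1$ and the two families are sampled independently, (19) gives the lower limit in (18).

For the upper limit use example (a) with random $\pi$. A successful output determines the integer vector $x^*$ by rounding in the original coordinates. Consecutive values of $h$ on $[n]$ decrease by at least $3n$. Hence $x_1^*=h(a_0)-a_0+a_1$ determines $a_0$ and $a_1$, and (15) then determines the other $a_j$.

If the label $v_j$ never occurs, the probes do not depend on $a_j$, and $a_j$ is guessed with probability at most $1/n$. The success probability thus exceeds the probability that all of $v_0,\dots,v_m$ occur by at most $(m+1)/n$. Now apply (19). □

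**Remark 1.** The limits (17) and (18) are the distribution functions of the sum and of the maximum of $m+1$ independent standard exponential variables. Their means are $m+1$ and $1+\frac12+\dots+\frac1{m+1}$. Small memory therefore raises the number of probes from about $N\ln m$ to about $mN$. Increasing the memory from $\log^4N$ to $N/\log N$ bits does not change even the leading constant.

**Remark 2.** Once its iterate is kept with finitely many digits, the method of [1] falls under Definition 1. No preassigned choice of steps, tolerances or batch sizes can take it past (12). Additional retained scenarios, momentum and averaging enter that bound only through $S$. Changing the sampling law during the run, which is also suggested in [1], requires further access to the scenario sets and is not covered here.

**Remark 3.** Two questions remain open. For affine scenarios with $N^{1/m}\le S\ll N$, Theorems 1 and 2 place the number of consecutive waits between $\lfloor m/2\rfloor+1$ and $m+1$ without determining it. Also, when $m$ is large compared with $\ln N$, the factor $(1-1/N)^k$ makes (12) void at $k\approx mN$, so we do not claim a lower bound of order $mN$ in that range.
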